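\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}

\begin{document}
\title{Profit Maximization in Social Networks and the Limits of Approximation with Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Profit Maximization with Large Capacities}
\institute{}
\maketitle

\begin{abstract}
This paper asks how far the $1/2$-approximation of Gu, Gao, Huang and Wu for profit maximization in bipartite social networks can be improved. The network is given explicitly. We keep the two conditions behind their guarantee: the influence probabilities of a channel do not increase from trial to trial, and using every channel to capacity has non-negative profit. When all capacities are at least $B$, we show that the best polynomial-time approximation ratio is
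\[
1-\frac1B+\frac{\ln\ln B+1+o(1)}{B\ln B}\qquad(B\to\infty),
\]
assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. The hardness holds even if every strategy has non-negative profit. The matching algorithm is deterministic and needs no complexity assumption. Both sides also give explicit bounds for every $B\ge2$. For example, the best ratio lies in $[0.723,0.825]$ for $B=2$ and in $[0.941,0.954]$ for $B=10$.
\end{abstract}

\section{Introduction}

Diminishing returns appear whenever a resource is spread over activities whose effects overlap. If each activity can be repeated, the usual model is a DR-submodular function on a bounded integer lattice. For non-negative functions given by a value oracle, the double greedy method achieves the ratio $1/2$ \cite{bfns,ene}, and polynomially many queries cannot achieve a larger constant \cite{fmv}.

Gu, Gao, Huang and Wu \cite{gu} apply this theory to advertising. A seller decides how many times to advertise on each of $n$ channels. The profit is the expected number of customers won, minus the advertising cost. They show that the profit is DR-submodular when later trials are no more persuasive than earlier ones. For capacities at most $B$, their binary search double greedy algorithm makes $O(n\log B)$ queries. Its ratio is $1/2$ provided that using all channels to capacity does not lose money.

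The oracle lower bound does not tell us whether $1/2$ is the limit for this application, because its hard functions need not come from a network. We determine the limit for large capacities. In \cite{gu} the capacity affects only the running time. It turns out that the smallest capacity also controls the approximation ratio.

Let PM$(B)$ be the problem on explicitly given networks with non-increasing probabilities, non-negative profit at full capacity, and all capacities at least $B$. We prove the following.
\begin{itemize}
\item Under the Unique Games Conjecture (UGC), for all integers $B\ge1$ and $k\ge3$, it is NP-hard to approximate PM$(B)$ within any constant larger than
\begin{equation}\label{eq:beta}
\beta(k,B)=\frac{B-1+(1-1/k)\,(kB)^{-1/(k-1)}}{B-1/(k-1)}.
\end{equation}
\item For every $B\ge2$, a deterministic polynomial-time algorithm beats $1/2$ on PM$(B)$. Table~\ref{tab} gives sample ratios.
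\item As $B\to\infty$, the algorithm and the hardness bound both give
\begin{equation}\label{eq:main}
1-\frac1B+\frac{\ln\ln B+1}{B\ln B}\pm O\!\left(\frac{(\ln\ln B)^2}{B\ln^2B}\right).
\end{equation}
\item DR-submodularity alone does not explain this improvement. If the probabilities may increase, then under the UGC the ratio $0.709$ is NP-hard for every $B$, even when the profit is non-negative and DR-submodular.
\end{itemize}

\begin{table}[t]
\centering
\caption{Ratios for PM$(B)$. Our algorithmic ratios are rounded down and the hardness bounds are rounded up. The last row uses $k=4$, except for $k=5$ at $B=100$.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\hline
$B$ & 2 & 3 & 5 & 10 & 100\\
\hline
Double greedy \cite{gu} & 0.5 & 0.5 & 0.5 & 0.5 & 0.5\\
Algorithm~\ref{alg} & 0.723 & 0.817 & 0.888 & 0.941 & 0.9930\\
Limit under the UGC & 0.825 & 0.873 & 0.917 & 0.954 & 0.9942\\
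\hline
\end{tabular}
\end{table}

Section~2 discusses earlier work and Section~3 states the tools we use. Section~4 defines the problem and proves the hardness results. Section~5 gives the algorithm and derives \eqref{eq:main}. Section~6 concludes.

\section{Related Work}

For unconstrained maximization of non-negative submodular set functions, Feige et al.\ \cite{fmv} prove the oracle bound $1/2$ and Buchbinder et al.\ \cite{bfns} attain it. Soma and Yoshida \cite{sy}, Ene and Nguyen \cite{ene}, and Gu et al.\ \cite{gu} give fast versions of double greedy on the integer lattice.

The bipartite influence model is due to Alon et al.\ \cite{alon}, who maximize influence under a budget; see also \cite{skik}. With time-invariant probabilities, the influence is concave in a fractional allocation, a fact used by Staib and Jegelka \cite{staib}. For profit objectives, Tang et al.\ \cite{tang} use double greedy under the condition that selecting everything has non-negative profit. Without some such condition, coverage minus cost contains the independent set problem \cite{ashley}. Other guarantees concern a shifted objective \cite{ageev}, depend on the cost of an optimal solution \cite{pass}, or scale revenue and cost differently \cite{svw}. We know of no published ratio above $1/2$ for PM$(B)$, and of no hardness bound that depends on $B$.

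Our reduction follows the long-code framework of Khot et al.\ \cite{kkmo} and the pairwise independence method of Austrin and Mossel \cite{am}. The closest hardness result is that of Austrin \cite{austrin}, who uses this method to prove Unique Games hardness $0.695$ for general submodular functions with a compact description. Here the function must be the profit of a network, and the bound must be sharp in $B$. Lemma~\ref{lem:inv} is a form of Mossel's invariance theorem \cite{mossel}; we include a short proof by the standard replacement argument. On the algorithmic side, the new ingredients are a modified concave objective and the rounding inequality of Lemma~\ref{lem:key}.

\section{Preliminaries}

A function $f$ on an integer box is \emph{DR-submodular} if, for every unit vector $\chi_s$, the marginal value $f(\vx+\chi_s)-f(\vx)$ is non-increasing in $\vx$.

A \emph{unique game} is a bipartite multigraph on $U\cup V$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\Lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\Lambda(u)=\pi_e(\Lambda(v))$. The value of the game is the largest fraction of edges that a labeling satisfies. The UGC \cite{khot} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. One may assume that all vertices of $U$ have the same degree \cite{kr}. A recent preprint \cite{ugt} presents a proof of the UGC. We keep it as an explicit hypothesis; given that proof, our NP-hardness statements are unconditional.

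Fix $h\in(0,1)$ and give $\{0,1\}^R$ the product measure in which each bit is $1$ with probability $h$. A function $Y$ on this space has Fourier coefficients $\widehat Y(A)$, $A\subseteq[R]$. The noise operator $\mathcal T_\lambda$ averages $Y$ over resampling each bit independently with probability $1-\lambda$. It multiplies $\widehat Y(A)$ by $\lambda^{|A|}$. We use hypercontractivity in the following form \cite[Chapter 10]{od}. For every $\lambda\in(0,1)$ there is $\omega\in(0,1]$, depending only on $h$ and $\lambda$, such that
\begin{equation}\label{eq:hyper}
\|\mathcal T_\lambda Y\|_{2+\omega}\le\|Y\|_2\qquad\text{for all $R$ and $Y$.}
\end{equation}
For $\varepsilon\in(0,1)$, the noisy influence of coordinate $r$ is
\[
I_r(Y)=\sum_{A\ni r}(1-\varepsilon)^{|A|}\,\widehat Y(A)^2 .
\]
It is convex in $Y$. If $Y$ takes values in $[0,1]$, then Parseval's identity and $j(1-\varepsilon)^j\le1/\varepsilon$ give
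\begin{equation}\label{eq:inf}
I_r(Y)\le1,\qquad \sum_r I_r(Y)\le1/\varepsilon .
\end{equation}

\section{Profit Maximization Problem}

The network is a bipartite graph $G=(S,T;E)$ of channels $S$ and customers $T$. Customer $t$ follows the channels in $\Gamma(t)$. Channel $s$ has a capacity $\vc(s)$, a cost $\delta_s\ge0$ per trial, and success probabilities $p_s^1,\dots,p_s^{\vc(s)}$. These are rational numbers listed in the input. The probability that $j$ trials of $s$ all fail on a given follower is
\[
q_s(j)=\prod_{i=1}^j(1-p_s^i).
\]
A strategy is an integer vector $\boldsymbol0\le\vm\le\vc$, and its profit is
\begin{equation}\label{eq:f}
f(\vm)=\sum_{t\in T}\Big(1-\prod_{s\in\Gamma(t)}q_s(\vm(s))\Big)-\sum_{s\in S}\delta_s\,\vm(s).
\end{equation}
We write $\OPT$ for the largest profit. Note that $\OPT\ge f(\boldsymbol0)=0$.

\begin{definition}[PM$(B)$]
Maximize $f$ on a network such that $f(\vc)\ge0$ and every channel satisfies $\vc(s)\ge B$ and $p_s^1\ge p_s^2\ge\dots\ge p_s^{\vc(s)}$.
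\end{definition}

\begin{theorem}\label{thm:hard}
Assume the UGC and fix integers $B\ge1$ and $k\ge3$. It is NP-hard to approximate PM$(B)$ within any constant larger than $\beta(k,B)$. This holds even if all capacities equal $B$, all probabilities equal $1$, each customer follows at most $k$ channels, and $f(\vm)\ge0$ for every strategy $\vm$.
\end{theorem}

We describe the reduction and then prove three lemmas about it. Put $h=1/(k-1)$. Let $D$ be the distribution on $\{0,1\}^k$ that gives mass $h^2$ to the all-ones vector and mass $h(1-h)$ to each unit vector. The masses sum to $1$ because $kh=1+h$. Each bit is $1$ with probability $h$, the bits are pairwise independent, and they are never all zero.

Fix a small rational $\varepsilon>0$. Given a unique game, the channels are $S=V\times\{0,1\}^R$, each with capacity $B$ and all probabilities $1$. A random customer is generated as follows.
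\begin{enumerate}
\item Choose $u\in U$ uniformly, and choose $k$ independent uniform edges $e_l=(u,v_l)$ at $u$.
\item Choose a $k\times R$ matrix with independent columns distributed as $D$. Independently resample each entry, with bias $h$, with probability $\varepsilon$. Call the rows $z^1,\dots,z^k$.
\item The customer follows $s_l=(v_l,z^l\circ\pi_{e_l})$ for $l=1,\dots,k$, where $(z\circ\pi)_r=z_{\pi(r)}$.
\end{enumerate}
Since $k$, $R$ and $\varepsilon$ are constants and the game is left-regular, the probabilities of the outcomes have a polynomially bounded common denominator. We take that many customers and assign them to outcomes in exact proportion to the probabilities. Finally, set $\delta_s=|T|\Pr[s_1=s]/B$. Then
\begin{equation}\label{eq:red}
\frac{f(\vm)}{|T|}=\Ex\Big[\mathbf 1\{\vm(s_l)\ge1\text{ for some }l\}-\frac{\vm(s_1)}B\Big].
\end{equation}
The quantity inside the expectation is never negative, so $f\ge0$ everywhere.

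\begin{lemma}\label{lem:comp}
If the game has value at least $1-\varepsilon$, then $\OPT/|T|\ge1-h/B-2k\varepsilon$.
\end{lemma}
\begin{proof}
Take an optimal labeling $\Lambda$ and set $\vm(v,z)=z_{\Lambda(v)}$. Then $\Ex[\vm(s_1)]=h$. With probability at least $1-2k\varepsilon$, all $k$ edges are satisfied and no entry of column $\Lambda(u)$ is resampled. In that event $\vm(s_l)=z^l_{\Lambda(u)}$ for all $l$, and one of these bits is $1$. Now apply \eqref{eq:red}. \qed
\end{proof}

\begin{lemma}\label{lem:inv}
There is $\kappa\in(0,1]$, depending only on $k$ and $\varepsilon$, with the following property. If $Y:\{0,1\}^R\to[0,1]$ has $I_r(Y)\le\kappa$ for all $r$, then
\[
\Ex\prod_{l=1}^kY(z^l)\ge(\Ex Y)^k-\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $F=\mathcal T_{1-\varepsilon}Y$. The left side is the expected product of $F$ over the $k$ rows before resampling. Replace the columns of that matrix, one at a time, by columns of independent $h$-biased bits. At the end the expected product is $(\Ex Y)^k$. At every stage, each single row has the $h$-biased product distribution.

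Consider the replacement of column $r$. Write $F=\Ex_rF+\Delta$, where $\Ex_r$ averages over coordinate $r$. Both summands are at most $1$ in absolute value. Expand the product into $2^k$ terms. A term with at most two factors $\Delta$ depends on at most two entries of column $r$. By pairwise independence its expectation does not change. By H\"older's inequality, any other term has expectation at most $\Ex|\Delta|^3$ in absolute value, both before and after the replacement.

With $\lambda=\sqrt{1-\varepsilon}$ we have $\Delta=\mathcal T_\lambda\mathcal T_\lambda(Y-\Ex_rY)$ and $\|\mathcal T_\lambda(Y-\Ex_rY)\|_2^2=I_r(Y)$. So \eqref{eq:hyper} gives
\[
\Ex|\Delta|^3\le\Ex|\Delta|^{2+\omega}\le I_r(Y)^{1+\omega/2}.
\]
By \eqref{eq:inf}, the total change over all columns is at most $2^{k+1}\kappa^{\omega/2}/\varepsilon$. This is at most $\varepsilon$ for small enough $\kappa$. \qed
\end{proof}

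\begin{lemma}\label{lem:sound}
If the game has value at most $\varepsilon^2\kappa^2/4$, then
\[
\frac{\OPT}{|T|}\le\max_{0\le a\le1}\Big(1-a^k-\frac{1-a}B\Big)+2\varepsilon .
\]
\end{lemma}
\begin{proof}
A second trial on a channel wins no customer, so some optimal $\vm$ takes values in $\{0,1\}$. Define $Y_v(z)=1-\vm(v,z)$ for $v\in V$, and $Y_u(z)=\Ex_{e=(u,v)}Y_v(z\circ\pi_e)$ for $u\in U$. The $k$ edges are independent given $u$, so \eqref{eq:red} becomes
\begin{equation}\label{eq:avg}
\frac{f(\vm)}{|T|}=\Ex_u\Big[1-\Ex\prod_{l=1}^kY_u(z^l)-\frac{1-\Ex Y_u}B\Big].
\end{equation}
Call $u$ \emph{marked} if $I_r(Y_u)>\kappa$ for some $r$, and label it with such an $r$. By convexity, the average of $I_{\pi_e^{-1}(r)}(Y_v)$ over the edges $e=(u,v)$ exceeds $\kappa$. Hence this influence is at least $\kappa/2$ on at least a $\kappa/2$ fraction of these edges.

By \eqref{eq:inf}, each $Y_v$ has at most $2/(\varepsilon\kappa)$ coordinates of influence at least $\kappa/2$. Label $v$ with a uniformly random one, and label all remaining vertices arbitrarily. In expectation this satisfies at least an $\varepsilon\kappa^2/4$ fraction of the edges at each marked vertex. Therefore at most an $\varepsilon$ fraction of $U$ is marked.

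For marked $u$, the bracket in \eqref{eq:avg} is at most $1$. For unmarked $u$, Lemma~\ref{lem:inv} bounds it by $1-a^k-(1-a)/B+\varepsilon$, where $a=\Ex Y_u$. The maximum in the statement is non-negative, so the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Apply the UGC with $\zeta=\varepsilon^2\kappa^2/4\le\varepsilon$. The maximum in Lemma~\ref{lem:sound} is attained at $a=(kB)^{-1/(k-1)}$ and equals $(B-1+(1-1/k)a)/B$. As $\varepsilon\to0$, the ratio of the bounds in Lemmas~\ref{lem:sound} and~\ref{lem:comp} tends to $\beta(k,B)$. \qed
\end{proof}

Without the monotonicity of the probabilities, large capacities do not bring the ratio close to $1$.

\begin{corollary}
Assume the UGC and fix $B\ge1$. If the probabilities may increase, then approximating the maximum profit within $0.709$ is NP-hard, even when all capacities equal $B$ and $f$ is non-negative and DR-submodular.
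\end{corollary}
\begin{proof}
Take the instances of Theorem~\ref{thm:hard} with capacity $1$ and $k=4$, for which $\beta(4,1)=\frac98\,4^{-1/3}<0.709$. Raise the capacities to $B$, divide the costs by $B$, and set $p_s^i=1/(B-i+1)$. Then $q_s(j)=1-j/B$, so the new profit at $\vm$ is the multilinear extension of the old profit at $\vm/B$. It is non-negative and has the same maximum. Its marginal value in coordinate $s$ is a constant plus a sum of terms $B^{-1}\prod_{s'\in\Gamma(t)\setminus\{s\}}(1-\vm(s')/B)$, which are non-increasing in $\vm$. \qed
\end{proof}

\section{Algorithm}

We now fix $B\ge2$. The algorithm maximizes a concave function over the real box, moves the maximizer slightly toward both $\boldsymbol0$ and $\vc$, and rounds to adjacent integers. The main task is to show that this move pays for the rounding loss.

That loss is a gap between an arithmetic and a geometric mean. For $p\in(0,1)$ define
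\begin{equation}\label{eq:g}
g(p)=\max_{0\le\theta\le1}\big(1-\theta p-(1-p)^\theta\big)=1-a+a\ln a,\qquad a=\frac{p}{-\ln(1-p)}.
\end{equation}
The closed form holds because the maximized function is concave in $\theta$ and stationary where $(1-p)^\theta=a$, and $1-p\le a\le1$.

Put $b=B-1$. For rational $\eta,\xi>0$, let
\[
p_0=\frac b{b+\eta},\qquad \gamma=\frac{g(p_0)}{p_0},\qquad (\nu,\rho,\mu)=\frac{(\eta,\,b,\,\xi)}{\eta+b+\xi}.
\]
We call $(\eta,\xi)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
4\eta\,j(j+1)+\frac\xi\gamma\,(b-j)\ge b\qquad\text{for } j=0,1,\dots,b.
\end{equation}
For example, $\eta=1/8$ with any rational $\xi\ge\gamma$ is admissible, since $j(j+1)/2\ge j$.

For each channel set
\[
w_s(j)=\nu+\rho\,q_s(j)+\mu\,q_s(\vc(s)),\qquad j=0,\dots,\vc(s).
\]
Let $\psi_s$ and $\bar q_s$ be the piecewise linear interpolations of $-\ln w_s$ and $q_s$ on $[0,\vc(s)]$. Let $\bar f$ be the extension of $f$ to the real box obtained by putting $\bar q_s$ in place of $q_s$ in \eqref{eq:f}. The function we maximize is
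\[
\Phi(\vx)=\sum_{t\in T}\Big(1-\exp\Big(-\sum_{s\in\Gamma(t)}\psi_s(\vx(s))\Big)\Big)-\sum_{s\in S}\delta_s\big(\rho\,\vx(s)+\mu\,\vc(s)\big).
\]
Let $K$ be the product of the denominators of $\rho$, $\mu$ and all probabilities and costs in the input.

\begin{algorithm}[htbp]
\caption{Shift and Round}\label{alg}
\textbf{Input:} an instance of PM$(B)$\\
\textbf{Assumption:} $(\eta,\xi)$ is admissible
\begin{algorithmic}[1]
\STATE Find a rational $\vx\in[\boldsymbol0,\vc]$ with $\Phi(\vx)\ge\max\Phi-1/(2K)$.
\STATE $\vy\leftarrow\rho\,\vx+\mu\,\vc$.
\FOR{$s\in S$}
\STATE Replace $\vy(s)$ by $\lfloor\vy(s)\rfloor$ or $\lceil\vy(s)\rceil$, whichever gives the larger $\bar f(\vy)$.
\ENDFOR
\RETURN $\vy$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phi}
The function $\Phi$ is concave, and $\Phi(\vm)\ge\rho f(\vm)+\mu f(\vc)$ for every strategy $\vm$.
\end{lemma}
\begin{proof}
Since $p_s^j\ge p_s^{j+1}$, we have $q_s(j)^2\le q_s(j-1)q_s(j+1)$. By Cauchy--Schwarz this inequality survives adding a non-negative constant to the sequence, so it holds for $w_s$. Thus $\psi_s$ is concave. The map $z\mapsto1-e^{-z}$ is concave and increasing, so $\Phi$ is concave.

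Each $w_s(\vm(s))$ is the average, with weights $(\nu,\rho,\mu)$, of the non-negative and non-increasing triple $\big(1,q_s(\vm(s)),q_s(\vc(s))\big)$. Repeated use of Chebyshev's sum inequality gives
\[
\prod_{s\in\Gamma(t)}w_s(\vm(s))\le\nu+\rho\prod_{s\in\Gamma(t)}q_s(\vm(s))+\mu\prod_{s\in\Gamma(t)}q_s(\vc(s)).
\]
Subtract both sides from $1=\nu+\rho+\mu$, sum over $t$, and subtract the costs. \qed
\end{proof}

\begin{lemma}\label{lem:g}
On $(0,1)$, the function $g(p)/p^2$ is non-decreasing and is at most $1/(8(1-p))$.
\end{lemma}
\begin{proof}
The binomial series gives $1-\theta p-(1-p)^\theta=\sum_{l\ge2}a_lp^l$, with $a_2=\theta(1-\theta)/2$ and $a_{l+1}=a_l(l-\theta)/(l+1)$. Hence $0\le a_l\le1/8$ for all $l$. Divide by $p^2$ and maximize over $\theta$. \qed
\end{proof}

The next lemma involves one channel at a time. For this reason, no loss accumulates when a customer follows many channels.

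\begin{lemma}\label{lem:key}
If $(\eta,\xi)$ is admissible, then for every channel $s$ and every real $x\in[0,\vc(s)]$,
\[
\bar q_s\big(\rho x+\mu\,\vc(s)\big)\le e^{-\psi_s(x)}.
\]
\end{lemma}
\begin{proof}
We omit $s$ and write $c=\vc(s)$. Both sides are continuous in the probabilities, because $w\ge\nu>0$. So we may assume that all probabilities lie in $(0,1)$.

Let $y=\rho x+\mu c<c$ and $i=\lfloor y\rfloor$. Let $p$ be the success probability of trial $i+1$, and let $\tau=1-p$. The ratios $q(l+1)/q(l)$ are non-decreasing in $l$ and equal $\tau$ at $l=i$. Therefore
\begin{equation}\label{eq:geo}
q(l)\ge q(i)\,\tau^{\,l-i}\qquad\text{for } l=0,\dots,c.
\end{equation}
Define
\[
\ell(z)=1-(z-i)p,\qquad d(z)=\tau^{\,z-i}-\ell(z),\qquad v(z)=\nu\tau^{-i}+\rho\,\tau^{\,z-i}.
\]
Then $\bar q(y)=q(i)\ell(y)$. The function $d$ is convex and vanishes at $i$ and $i+1$, so $d\ge0$ outside $(i,i+1)$.

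Write $x=j+\theta$ with $j\in\{0,\dots,c-1\}$ and $\theta\in[0,1]$. Since $q(0)=1$, inequality \eqref{eq:geo} gives $w(l)\ge q(i)\big(v(l)+\mu\tau^{c-i}\big)$. By H\"older's inequality,
\[
e^{-\psi(x)}=w(j)^{1-\theta}w(j+1)^\theta\ge q(i)\,W,\qquad W:=v(j)^{1-\theta}v(j+1)^\theta+\mu\tau^{c-i}.
\]
It remains to show that $W\ge\ell(y)$. As $\ell$ is affine, $\ell(y)=\nu\ell(0)+\rho\ell(x)+\mu\ell(c)$.

\smallskip
\textbf{Case 1}: ($j\ne i$). A second use of H\"older's inequality gives $v(j)^{1-\theta}v(j+1)^\theta\ge v(x)$. None of $0$, $x$ and $c$ lies in $(i,i+1)$, so
\[
W-\ell(y)\ge\nu d(0)+\rho d(x)+\mu d(c)\ge0 .
\]

\textbf{Case 2}: ($j=i$). Let $M=v(i)=\nu\tau^{-i}+\rho$ and $p'=\rho p/M$, so that $v(i+1)=M(1-p')$. Put $J=Mg(p')$. By \eqref{eq:g},
\[
v(i)^{1-\theta}v(i+1)^\theta=M(1-p')^\theta\ge M-\theta\rho p-J=\nu\tau^{-i}+\rho\ell(x)-J .
\]
Hence
\begin{equation}\label{eq:bal}
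W-\ell(y)\ge\nu d(0)+\mu d(c)-J .
\end{equation}

We first bound the loss $J$, which can be written as
\[
J=\rho p^2\cdot\frac\rho M\cdot\frac{g(p')}{p'^2}.
\]
Here $\rho/M\le\rho/(\nu+\rho)=p_0<1$, and so $p'\le\min\{p_0,p\}$. Lemma~\ref{lem:g} yields two bounds:
\begin{equation}\label{eq:loss}
J\le\gamma\rho p^2,\qquad J\le\frac{\rho p^2}{8\tau}.
\end{equation}

Next we bound the two gains in \eqref{eq:bal}. For $i\ge1$,
\[
d(0)=(1-p)^{-i}-1-ip=\sum_{l\ge2}\binom{i+l-1}{l}p^l\ge\frac{i(i+1)}2\cdot\frac{p^2}\tau,
\]
because the coefficients are non-decreasing in $l$. The resulting bound also holds for $i=0$. For integers $z\ge i+1$ we have $d(z+1)-d(z)=p(1-\tau^{z-i})\ge p^2$, and so $d(c)\ge(c-1-i)p^2$.

Let $i'=\min\{i,b\}$. Since $c-1\ge\max\{i,b\}$, we have $c-1-i\ge b-i'$. Using $\nu=\rho\eta/b$ and $\mu=\rho\xi/b$, then \eqref{eq:loss}, and then \eqref{eq:adm}, we obtain
\begin{align*}
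\nu d(0)+\mu d(c)&\ge\frac{\eta\,i'(i'+1)}{2b}\cdot\frac{\rho p^2}\tau+\frac{\xi(b-i')}b\cdot\rho p^2\\
&\ge\frac Jb\Big(4\eta\,i'(i'+1)+\frac\xi\gamma(b-i')\Big)\ge J .
\end{align*}
By \eqref{eq:bal}, $W\ge\ell(y)$. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $B\ge2$ and an admissible pair $(\eta,\xi)$. On PM$(B)$, Algorithm~\ref{alg} runs in deterministic polynomial time and returns a strategy $\vm$ with
\[
f(\vm)\ge\rho\,\OPT+\mu f(\vc)\ge\frac{B-1}{B-1+\eta+\xi}\,\OPT .
\]
\end{theorem}
\begin{proof}
The function $\Phi$ is concave and can be evaluated to any precision in polynomial time. Its slope in coordinate $s$ is at most $|T|\ln(1/\nu)+\delta_s$ in absolute value. Since $\log K$ is polynomial in the input size, the ellipsoid method \cite{gls} performs line~1 in polynomial time. The other lines use polynomially many operations on rationals of polynomial length.

The point $\rho\vx+\mu\vc$ lies in the box. Between consecutive integers, $\bar f$ is affine in each coordinate, so line~4 never decreases it. Lemmas~\ref{lem:key} and~\ref{lem:phi} now give
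\[
f(\vm)\ge\bar f(\rho\vx+\mu\vc)\ge\Phi(\vx)\ge\rho\,\OPT+\mu f(\vc)-\frac1{2K}.
\]
The number $f(\vm)-\rho\,\OPT-\mu f(\vc)$ is an integer multiple of $1/K$, so it is non-negative. Finally, $f(\vc)\ge0$ by assumption. \qed
\end{proof}

Taking $\eta=1/8$ and $\xi$ just above $\gamma$ gives the middle row of Table~\ref{tab}. For large $B$, a smaller $\eta$ matches the hardness bound.

\begin{theorem}\label{thm:main}
Let $\rho^*(B)$ be the supremum of the ratios that deterministic polynomial-time algorithms achieve on PM$(B)$. Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Then, as $B\to\infty$,
\[
\rho^*(B)=1-\frac1B+\frac{\ln\ln B+1}{B\ln B}\pm O\!\left(\frac{(\ln\ln B)^2}{B\ln^2B}\right).
\]
The lower bound on $\rho^*(B)$ needs neither assumption.
\end{theorem}
\begin{proof}
Write $L=\ln B$ and $\sigma=(\ln L/L)^2$, and let $B$ be large.

For the lower bound, choose a rational $\eta\in[L^{-2},2L^{-2}]$. Let $\xi_0=\gamma/(1-1/\sqrt{4\eta b})$ and choose a rational $\xi\in[\xi_0,\xi_0+1/B]$. If $j\ge\sqrt{b/(4\eta)}$, the first term in \eqref{eq:adm} is at least $b$. Otherwise the second term is at least $b$. So the pair is admissible. We have $p_0=1-O(1/B)$ and $-\ln(1-p_0)=L+O(\ln L)$. Hence \eqref{eq:g} gives
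\[
\gamma=1-\frac{\ln L+1}L+O(\sigma).
\]
Also $\eta+\xi=\gamma+O(\sigma)$. Therefore
\[
1-\rho=\frac{\eta+\xi}{b+\eta+\xi}=\frac1B\Big(1-\frac{\ln L+1}L+O(\sigma)\Big),
\]
and Theorem~\ref{thm:alg} gives $\rho^*(B)\ge\rho$.

For the upper bound, take $k=1+\lceil L/\ln L\rceil$. Then $1/(k-1)=(\ln L)/L+O(\sigma)$ and
\[
(kB)^{-1/(k-1)}=\exp\big(-\ln L+O(L\sigma)\big)=\frac1L+O(\sigma).
\]
By \eqref{eq:beta},
\begin{align*}
1-\beta(k,B)&=\frac{1-1/(k-1)-(1-1/k)(kB)^{-1/(k-1)}}{B-1/(k-1)}\\
&=\frac1B\Big(1-\frac{\ln L+1}L+O(\sigma)\Big),
\end{align*}
and Theorem~\ref{thm:hard} gives $\rho^*(B)\le\beta(k,B)$. \qed
\end{proof}

\section{Conclusions}

We studied explicit bipartite networks with non-increasing probabilities and non-negative profit at full capacity. On these networks the ratio $1/2$ improves to $0.723$ once every channel allows two trials, and it tends to $1$ as the smallest capacity $B$ grows. Under the UGC and $\mathrm P\ne\mathrm{NP}$, the unavoidable loss is $1/B$ to first order, and our bounds also agree on the next two terms. We have not determined the exact ratio for any fixed $B$. Our algorithm also solves a convex program and is slower than binary search double greedy. Whether the same ratio is attainable in nearly linear time remains open.

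\begin{thebibliography}{99}
\bibitem{ageev} Ageev, A.A., Sviridenko, M.I.: An 0.828-approximation algorithm for the uncapacitated facility location problem. Discrete Appl. Math. 93 (1999)
\bibitem{alon} Alon, N., Gamzu, I., Tennenholtz, M.: Optimizing budget allocation among channels and influencers. In: WWW (2012)
\bibitem{ashley} Ashley, M., Berger-Wolf, T., Berman, P., Chaovalitwongse, W., DasGupta, B., Kao, M.Y.: On approximating four covering and packing problems. arXiv:1102.1006
\bibitem{austrin} Austrin, P.: Improved inapproximability for submodular maximization. In: APPROX (2010). arXiv:1004.3777
\bibitem{am} Austrin, P., Mossel, E.: Approximation resistant predicates from pairwise independence. Comput. Complexity 18 (2009)
\bibitem{bfns} Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput. 44 (2015)
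\bibitem{ene} Ene, A., Nguyen, H.L.: A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362 (2016)
\bibitem{pass} Feige, U., Immorlica, N., Mirrokni, V.S., Nazerzadeh, H.: PASS approximation: a framework for analyzing and designing heuristics. Algorithmica 66 (2013)
\bibitem{fmv} Feige, U., Mirrokni, V.S., Vondr\'ak, J.: Maximizing non-monotone submodular functions. SIAM J. Comput. 40 (2011)
\bibitem{gls} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{gu} Gu, S., Gao, C., Huang, J., Wu, W.: Profit maximization in social networks and non-monotone DR-submodular maximization. arXiv:2212.06646 (2022)
\bibitem{khot} Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)
\bibitem{kkmo} Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007)
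\bibitem{kr} Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. Syst. Sci. 74 (2008)
\bibitem{mossel} Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. 19 (2010)
\bibitem{od} O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
\bibitem{ugt} OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
\bibitem{skik} Soma, T., Kakimura, N., Inaba, K., Kawarabayashi, K.: Optimal budget allocation: theoretical guarantee and efficient algorithm. In: ICML (2014)
\bibitem{sy} Soma, T., Yoshida, Y.: Non-monotone DR-submodular function maximization. In: AAAI (2017)
\bibitem{staib} Staib, M., Jegelka, S.: Robust budget allocation via continuous submodular functions. In: ICML (2017)
\bibitem{svw} Sviridenko, M., Vondr\'ak, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. 42 (2017)
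\bibitem{tang} Tang, J., Tang, X., Yuan, J.: Profit maximization for viral marketing in online social networks: algorithms and analysis. IEEE Trans. Knowl. Data Eng. 30 (2018)
\end{thebibliography}

\end{document}
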